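\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\PT}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\SP}{\Sigma_2^{\mathrm p}}
\newcommand{\PP}{\Pi_2^{\mathrm p}}
\newcommand{\TP}{\Theta_2^{\mathrm p}}
\newcommand{\SharpP}{\#\mathrm{P}}
\newcommand{\SharpCoNP}{\#\mathord{\cdot}\mathrm{coNP}}
\newcommand{\EXP}{\mathrm{EXP}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\MORE}{\mathrm{MORE}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cl}[1]{\langle #1\rangle}

\title{The Complexity of Autoepistemic Reasoning over Arbitrary Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Creignou, Meier, Thomas and Vollmer classified the Boolean fragments of
autoepistemic logic by means of Post's lattice. We consider autoepistemic logic
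over an arbitrary finite set of truth values. A fragment is given by finitely many
relations, including equality and the constants, and by finitely many belief
operators that obey an introspection condition. For every such fragment we prove
that the existence of a consistent stable expansion is in $\PT$, $\NP$-complete or
$\TP$-hard, according to decidable algebraic criteria. Suppose moreover that some
operator always returns one of the possible values of its argument, as Moore's
two-valued operator and the minimum operator of linearly ordered logics do. Then the
third case is $\SP$-complete, and counting the consistent expansions is in $\FP$,
$\SharpP$-complete or $\SharpCoNP$-complete. The main step is a polynomial-time
algorithm which, unless $\PT=\NP$, covers every tractable fragment of this kind.
\end{abstract}

\section{Introduction}

In a non-monotonic logic, a conclusion may rest on the absence of information.
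Moore's autoepistemic logic~\cite{moore} expresses such reasoning with an operator
$L$ through which an agent refers to its own beliefs. The premises may depend on
what is believed, and what is believed depends on the premises. The solutions of
this circular condition are the \emph{stable expansions} of the knowledge base. One
asks whether an expansion exists, whether a statement holds in some or in all
expansions, and how many expansions there are.

Gottlob~\cite{gottlob} showed that the decision problems are complete for the second
level of the polynomial hierarchy. To locate the causes of this hardness, Creignou,
Meier, Thomas and Vollmer~\cite{cmtv} restricted the available Boolean connectives.
They proved that expansion existence is always $\SP$-complete, $\NP$-complete or in
$\PT$, and they obtained a parallel result for counting. Their most interesting
tractable case is the affine one, where two rounds of Gaussian elimination resolve
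the circularity. This leads to a general question: \emph{for which underlying logics
can an agent reason about its own beliefs in polynomial time, and why?}

The method of~\cite{cmtv} cannot answer this beyond two truth values. It relies on
Post's list of the Boolean clones~\cite{post}, and on three elements there are
already uncountably many clones~\cite{ym}. The classifications of default
logic~\cite{chs} and abduction~\cite{cz} in Schaefer's framework~\cite{schaefer} are
Boolean as well, and Nordh and Jonsson~\cite{nj} reached three elements for
circumscription. Many-valued autoepistemic logics go back to Fitting~\cite{fitting},
and versions over finite {\L}ukasiewicz chains are studied in~\cite{bfsgd}. We know
of no classification of their fragments.

In this paper we answer the question for all finite domains. Premises are
constraints over a finite set $\Gamma$ of relations that contains equality and the
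constants. A belief operator is any function from sets of possible values to truth
values. We allow any finite set of such operators, provided that one of them
satisfies the analogue of $LL\varphi\leftrightarrow L\varphi$ for all beliefs. The
setting includes equations between nested formulae over any finite set of
many-valued connectives. Throughout, expansions are required to be consistent.

We enlarge $\Gamma$ to a language $\Gamma^*$ that records how beliefs depend on
parameters. If $\Gamma^*$ has a cyclic polymorphism of a suitable prime arity, then
expansion existence is in $\PT$. Otherwise it is $\NP$-hard, and a second criterion
separates the $\NP$-complete cases from the $\TP$-hard ones. Both criteria are
decidable. If some operator selects one of the possible values, as the minimum does,
then the hardest case is $\SP$-complete and occurs exactly when $\Gamma$ itself
lacks such a polymorphism. The two causes of hardness are then described by one
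condition applied to two languages: $\Gamma$ governs the cost of checking beliefs,
and $\Gamma^*$ governs the cost of finding them.

We use the dichotomy theorem of Bulatov~\cite{bulatov} and Zhuk~\cite{zhuk} for
constraint satisfaction, but the upper bound is not an instance of it. The relations
of $\Gamma^*$ have unbounded arity and are given only implicitly. They also assert
that certain solutions do \emph{not} exist, and universal conditions of this kind
are known to produce unexpected complexities over larger domains~\cite{zm}. Our
algorithm rests on the fact that beliefs can be predicted on the least ideal of an
algebra of solutions. An argument by absorption then shows that beliefs which can be
made correct one at a time, in a suitable local sense, can be made correct together.

We also classify the counting problem in the presence of a selecting operator. It is
in $\FP$, $\SharpP$-complete under Turing reductions, or $\SharpCoNP$-complete under
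parsimonious reductions. Here we build on the counting dichotomy of
Bulatov~\cite{bulcount} and of Dyer and Richerby~\cite{dr}.

Section~\ref{sec:prelim} collects the results that we use, and Section~\ref{sec:ael}
defines the logic. The decision problems are treated in Section~\ref{sec:results}
and counting in Section~\ref{sec:count}. Section~\ref{sec:concl} discusses what
remains open.

\section{Preliminaries}\label{sec:prelim}

Reductions between decision problems are polynomial-time many-one reductions. The
class $\TP$ consists of the problems solvable in polynomial time with non-adaptive
queries to $\NP$. By Wagner~\cite{wagner} and closure under complement, a set $A$ is
$\TP$-hard if there is a polynomial-time function $f$ with the following property:
for all CNF formulae $\chi_1,\dots,\chi_{2k}$ whose satisfiable members form an
initial segment, $f(\chi_1,\dots,\chi_{2k})\in A$ iff that segment has even length.
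The class $\#\mathord{\cdot}\mathcal C$ consists of the functions that count
polynomially bounded witnesses of a predicate in $\mathcal C$. It holds that
$\#\mathord{\cdot}\PT^{\NP}=\SharpCoNP$~\cite{hv}. A reduction is
\emph{parsimonious} if it preserves the number of solutions.

A \emph{language} $\Delta$ is a set of relations on a finite set $A$. The problem
$\CSP(\Delta)$ asks whether a conjunction of constraints from $\Delta$ has a
solution. We write $\cl\Delta$ for the set of relations that have a
\emph{pp-definition} over $\Delta$, that is, a definition using conjunction,
equality and existential quantification. A \emph{polymorphism} of $\Delta$ is an
operation on $A$ that preserves each relation of $\Delta$ when applied
coordinatewise. For finite $\Delta$, a nonempty relation lies in $\cl\Delta$ iff all
polymorphisms preserve it~\cite{geiger}. For a relation with $t$ tuples it suffices
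to test the $t$-ary polymorphisms, so this is decidable. By \emph{constants} we mean
the unary relations $\{a\}$, $a\in A$.

An operation $g$ is \emph{cyclic} if $g(x_1,x_2,\dots,x_p)=g(x_2,\dots,x_p,x_1)$. We
call a language on $A$ \emph{cyclic} if it has a cyclic polymorphism whose arity is
the least prime above $|A|$. Using the cyclic term theorem of Barto and
Kozik~\cite{bk}, the basic results on constraint satisfaction read as follows.

\begin{theorem}[\cite{bjk,bulatov,zhuk}]\label{thm:csp}
Let $\Delta$ be a finite language. If $\Delta$ is cyclic, then $\CSP(\Delta)\in\PT$.
Otherwise $\CSP(\Delta)$ is $\NP$-complete.
\end{theorem}

\begin{theorem}[\cite{bj}]\label{thm:factor}
Let $\Delta$ be a finite language on $A$ that contains the constants and is not
cyclic. Then there are $B\subseteq A$ and a surjection $\beta\colon B\to\{0,1\}$
such that the preimage under $\beta$ of every Boolean relation lies in $\cl\Delta$.
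\end{theorem}

Algebras and subalgebras are nonempty. A subalgebra $B$ of $A$ is \emph{absorbing}
if some term operation takes a value in $B$ whenever at most one of its arguments
lies outside $B$. An operation $g$ is \emph{idempotent} if $g(x,\dots,x)=x$. We need
the following case of the Absorption Theorem~\cite[Theorem~2.3]{bk}.

\begin{theorem}[\cite{bk}]\label{thm:absorb}
Let $A$ and $B$ be finite algebras with one idempotent cyclic operation of the same
arity $p\geq2$, neither having a proper absorbing subalgebra. If a subalgebra $R$ of
$A\times B$ is connected as a bipartite graph with parts $A$ and $B$, then
$R=A\times B$.
\end{theorem}

\section{Autoepistemic Logic over Finite Domains}\label{sec:ael}

Let $D$ be a finite set with at least two elements, and let $p$ be the least prime
above $|D|$. An $r$-ary \emph{belief operator} is a function $\mu$ from the nonempty
subsets of $D^r$ to $D$. Given a set $M$ of operators, we write $E\subseteq D$ for
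the set of all values that they take. We call $M$ \emph{introspective} if it
contains a unary operator $\iota$ with $\iota(\{e\})=e$ for all $e\in E$. A unary
operator $\mu$ is \emph{selecting} if $\mu(S)\in S$ for all $S$. If $M$ contains a
selecting operator, then $E=D$ and $M$ is introspective.

Moore's operator is the minimum on $\{0,1\}$. The minimum on any finite chain is
selecting, and the infimum on any finite lattice is introspective. So is the
two-valued test whether all possible values are designated, provided that $1$ is
designated and $0$ is not. Operators of higher arity can express, for example, that
$x\neq y$ is believed or that $x$ determines $y$.

\begin{definition}
A \emph{fragment} is a pair $(\Gamma,M)$, where $\Gamma$ is a finite language on $D$
containing equality and the constants, and $M$ is a finite introspective set of
belief operators. A \emph{belief atom} is an expression $L_\mu\bar x$, where
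$\mu\in M$ is $r$-ary and $\bar x$ is an $r$-tuple of variables. A \emph{knowledge
base} is a finite set of premises $R(t_1,\dots,t_k)$, where $R\in\Gamma$ and each
$t_j$ is a variable or a belief atom.
\end{definition}

A \emph{world} assigns values in $D$ to the variables of a knowledge base $\Sigma$.
In a nonempty set $W$ of worlds, the atom $L_\mu\bar x$ has the value
$\mu(\{s(\bar x)\mid s\in W\})$.

\begin{definition}
A nonempty set $W$ of worlds is a \emph{stable expansion} of $\Sigma$ if $W$ is
exactly the set of worlds that satisfy $\Sigma$ when the belief atoms are given
their values in $W$.
\end{definition}

This is the usual possible-world semantics (cf.~\cite{bfsgd}). For the minimum on
$\{0,1\}$ it yields Moore's consistent stable expansions. Our main problem is the
following.

\begin{quote}
\begin{tabular}{ll}
\emph{Problem:} & $\EXP(\Gamma,M)$\\
\emph{Input:} & A knowledge base $\Sigma$ over $(\Gamma,M)$\\
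\emph{Question:} & Is there a stable expansion of $\Sigma$?
\end{tabular}
\end{quote}

Expansions have short descriptions, analogous to Niemel\"a's full
sets~\cite{niemela}. The following notation is used throughout. For
$R\subseteq D^n\times D^r$ and $\lambda\in D^n$, the \emph{fibre} of $R$ over
$\lambda$ is $R[\lambda]:=\{a\mid(\lambda,a)\in R\}$. Let $\Sigma$ have the
variables $x_1,\dots,x_m$ and the belief atoms
$L_{\mu_1}\bar x_1,\dots,L_{\mu_n}\bar x_n$. Replacing the $i$th atom by a new
variable $y_i$ gives an instance $\varphi(y,x)$ of $\CSP(\Gamma)$. Put
\[
 F_i:=\{(\lambda,s(\bar x_i))\mid(\lambda,s)\text{ satisfies }\varphi\}\in\cl\Gamma,
 \qquad h_i(\lambda):=\mu_i(F_i[\lambda]).
\]
The value $h_i(\lambda)$ is defined iff $\varphi(\lambda,x)$ is satisfiable. We call
$\lambda\in E^n$ \emph{full} if $\varphi(\lambda,x)$ is satisfiable and
$h_i(\lambda)=\lambda_i$ for all $i$. By the definitions, mapping $\lambda$ to the
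solution set of $\varphi(\lambda,x)$ is a bijection from the full tuples onto the
stable expansions.

Fragments given by connectives are a special case. Let $B$ be a finite set of
operations on $D$. Build formulae from variables, constants, the connectives in $B$
and the symbols $L_\mu$, with arbitrary nesting, and evaluate them at a world of $W$
by recursion. Premises are equations between formulae, and expansions are defined as
above. Let $\Gamma_B$ consist of equality, the constants and the graphs of the
operations in $B$.

\begin{lemma}\label{lem:connectives}
Expansion existence for finite sets of equations between such formulae is equivalent
to $\EXP(\Gamma_B,M)$ under parsimonious reductions.
\end{lemma}

\begin{proof}
Every premise over $\Gamma_B$ is an equation. Conversely, introduce a variable
$v_\psi$ for every subformula $\psi$, where $v_x$ is $x$ itself. Add the premises
\[
 v_c=c,\qquad v_{f(\psi_1,\dots,\psi_k)}=f(v_{\psi_1},\dots,v_{\psi_k}),\qquad
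 v_{L_\mu(\psi_1,\dots,\psi_r)}=L_\mu(v_{\psi_1},\dots,v_{\psi_r}),
\]
and replace each equation $\psi=\psi'$ by $v_\psi=v_{\psi'}$. By induction on
$\psi$, in any expansion of the new knowledge base the variable $v_\psi$ carries the
value of $\psi$. Hence extending each world by the values of all subformulae is a
bijection between the old and the new expansions. \qed
\end{proof}

A premise ``$\psi$ is true'' is the equation $\psi=1$. Equations add no further
power if $B$ defines a connective whose value is $1$ exactly on equal arguments, as
in {\L}ukasiewicz logic, G\"odel logic and the affine Boolean fragment.

\section{Complexity Results}\label{sec:results}

Fix a fragment $(\Gamma,M)$. Given $\lambda$, each fibre $F_i[\lambda]$ can be
computed with a constant number of queries to $\CSP(\Gamma)$. Guessing a full tuple
therefore shows that $\EXP(\Gamma,M)\in\SP$, and that $\EXP(\Gamma,M)\in\NP$ if
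$\Gamma$ is cyclic. The finer analysis uses the following relations.

\begin{definition}
Let $\mu\in M$ be $r$-ary, let $n\geq0$, and let $R\subseteq D^n\times D^r$ belong
to $\cl\Gamma$. The associated \emph{belief relation} is
\[
 R^\mu:=\{(\lambda,\mu(R[\lambda]))\mid\lambda\in E^n,\ R[\lambda]\neq\emptyset\}.
\]
The language $\Gamma^*$ consists of $\Gamma$, the unary relation $E$ and all belief
relations.
\end{definition}

In particular, $F_i^{\mu_i}$ is the graph of $h_i$ on $E^n$. Two observations show
that $\Gamma^*$ yields lower bounds and that it can be handled effectively.

\begin{lemma}\label{lem:simulate}
For every finite $\Delta\subseteq\Gamma^*$, the problem $\CSP(\Delta)$ reduces to
$\EXP(\Gamma,M)$. If $E=D$, the reduction can be made parsimonious.
\end{lemma}

\begin{proof}
Keep the constraints from $\Gamma$. Mark each variable $u$ that occurs in another
constraint, and add the premise $u=L_\iota u$. Delete the constraints $E(u)$.
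Replace each constraint $R^\mu(\bar u,w)$ by $w=L_\mu\bar x$ together with a
pp-definition of $R(\bar u,\bar x)$, using fresh variables for $\bar x$ and for the
quantified variables.

Give the belief atoms values in $E$ under which the premises are satisfiable. Each
marked $u$ then has the value of $L_\iota u$ in all solutions. By introspection, the
fullness condition for $L_\iota u$ holds. The fresh variables occur only in their
own definition, so $\bar x$ ranges exactly over $R[\bar u]$. The fullness condition
for $L_\mu\bar x$ thus says that $(\bar u,w)\in R^\mu$. Hence the full tuples
correspond bijectively to the restrictions of the original solutions to the marked
variables. If $E=D$, we may mark all original variables. \qed
\end{proof}

\begin{lemma}\label{lem:finite}
From $(\Gamma,M)$ one can compute a finite $\Delta\subseteq\Gamma^*$ that has the
same $p$-ary polymorphisms as $\Gamma^*$.
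\end{lemma}

\begin{proof}
Let $\Delta$ consist of $\Gamma$, $E$ and the belief relations with $n=|E|^p$. Let
$g$ be a $p$-ary polymorphism of $\Delta$, and take tuples
$(\lambda^1,e_1),\dots,(\lambda^p,e_p)$ from an arbitrary belief relation
$R^\mu\subseteq E^{n+1}$. Put $c(k):=(\lambda^1_k,\dots,\lambda^p_k)$. With
variables $u=(u_c)_{c\in E^p}$, define $R'(u,\bar x)$ by
$R(u_{c(1)},\dots,u_{c(n)},\bar x)$. Let $\pi^j$ be the tuple with $\pi^j_c=c_j$.
Then
\[
 R'[\pi^j]=R[\lambda^j]\quad\text{and}\quad
 R'[g(\pi^1,\dots,\pi^p)]=R[g(\lambda^1,\dots,\lambda^p)].
\]
Since $g$ preserves $(R')^\mu$, the last fibre is nonempty and has $\mu$-value
$g(e_1,\dots,e_p)$. Since $g$ also preserves $E$, it preserves $R^\mu$. \qed
\end{proof}

Membership in $\NP$ depends on how hard it is to find further worlds that change a
belief. Let $\mu\in M$ be $r$-ary, and let $S\subsetneq T$ be nonempty $r$-ary
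relations in $\cl\Gamma$. The pair $(S,T)$ is \emph{critical for $\mu$} if
$\mu(T)\neq\mu(S)$, while $\mu(S')=\mu(S)$ for all $S'\in\cl\Gamma$ with
$S\subseteq S'\subsetneq T$. Its \emph{critical language} $\Gamma_{S,T}$ has as its
domain the set $D^T$ of all functions from $T$ to $D$. It contains two kinds of
relations.
\begin{itemize}
\item For each $k$-ary $R\in\Gamma$ and each $\sigma=(\sigma_1,\dots,\sigma_k)$ in
$(D^S)^k$ such that $(\sigma_1(a),\dots,\sigma_k(a))\in R$ for all $a\in S$, it
contains the relation $R_\sigma$. This consists of all $(\tau_1,\dots,\tau_k)$ such
that $\tau_j|_S=\sigma_j$ for all $j$ and $(\tau_1(b),\dots,\tau_k(b))\in R$ for all
$b\in T$.
\item For $1\leq j\leq r$, it contains the singleton $\{\rho_j\}$, where
$\rho_j(b):=b_j$.
\end{itemize}
There are finitely many critical languages, and they can be computed.

\subsection{Expansion Existence}

\begin{theorem}\label{thm:main}
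Let $\Gamma$ be a finite language on $D$ with equality and constants, and let $M$ be
a finite introspective set of belief operators.
\begin{itemize}
\item If some critical language is not cyclic, then $\EXP(\Gamma,M)$ is $\TP$-hard
and contained in $\SP$.
\item If all critical languages are cyclic but $\Gamma^*$ is not, then
$\EXP(\Gamma,M)$ is $\NP$-complete.
\item If $\Gamma^*$ is cyclic, then $\EXP(\Gamma,M)$ is in $\PT$.
\end{itemize}
These conditions are decidable from $(\Gamma,M)$.
\end{theorem}

\begin{theorem}\label{thm:select}
Let $(\Gamma,M)$ be as in Theorem~\ref{thm:main}, and let $M$ contain a selecting
operator.
\begin{itemize}
\item If $\Gamma$ is not cyclic, then $\EXP(\Gamma,M)$ is $\SP$-complete.
\item If $\Gamma$ is cyclic but $\Gamma^*$ is not, then $\EXP(\Gamma,M)$ is
$\NP$-complete.
\item If $\Gamma^*$ is cyclic, then $\EXP(\Gamma,M)$ is in $\PT$.
\end{itemize}
\end{theorem}

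We derive both theorems from three propositions, beginning with the hardest case.
The first combines Gottlob's reduction~\cite{gottlob} with Theorem~\ref{thm:factor}.
A related algebraic route to second-level hardness appears in~\cite{bcv}.

\begin{proposition}\label{prop:sigma}
If $M$ contains a selecting operator $\mu$ and $\Gamma$ is not cyclic, then
$\EXP(\Gamma,M)$ is $\SP$-hard.
\end{proposition}

\begin{proof}
Take $\beta\colon B\to\{0,1\}$ from Theorem~\ref{thm:factor}, and put
$B_i:=\beta^{-1}(i)$. Exchanging $0$ and $1$ if necessary, we may assume
$\mu(B)\in B_1$. Then $\mu(B)\neq\mu(B_0)$. Write $L$ for $L_\mu$.

Given a 3CNF formula $\chi(\bar u,\bar v)$, take a new variable $t$ and form the
premises
\begin{itemize}
\item $\beta(u_j)=\beta(Lu_j)$ for each $j$,
\item $\beta(t)\rightarrow c$ for each clause $c$, with $u_j$ replaced by
$\beta(Lu_j)$ and $v_j$ by $\beta(v_j)$,
\item $t\in B$ and $Lt=\mu(B_0)$.
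\end{itemize}
Arguments of $\beta$ are required to lie in $B$. Each premise stands for a fixed
pp-definition with fresh auxiliary variables.

If $Lu_j$ has a value in $B_i$, then $u_j$ ranges over $B_i$. The fullness condition
for $Lu_j$ therefore admits exactly the values $\mu(B_0)$ and $\mu(B_1)$. These
choices encode a Boolean assignment $\alpha$ to $\bar u$. With $Lt=\mu(B_0)$, the
premises are satisfiable for every $\alpha$. The variable $t$ ranges over $B$ if
$\chi(\alpha,\bar v)$ is satisfiable, and over $B_0$ otherwise. Thus the stable
expansions correspond bijectively to the assignments $\alpha$ for which
$\forall\bar v\,\neg\chi(\alpha,\bar v)$ holds. The existence of such an assignment
is $\SP$-hard. \qed
\end{proof}

\begin{proposition}\label{prop:theta}
If all critical languages are cyclic, then $\EXP(\Gamma,M)\in\NP$. Otherwise
$\EXP(\Gamma,M)$ is $\TP$-hard.
\end{proposition}

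\begin{proof}
For a critical pair $(S,T)$ we define a problem $\MORE(S,T)$, a relative of the
frozen variable problem of Jonsson and Krokhin~\cite{jk}. The input is an instance
$\psi$ of $\CSP(\Gamma)$, a tuple $\bar x$ of variables, and for each $a\in S$ a
solution $s_a$ with $s_a(\bar x)=a$. The question is whether every $b\in T$ is the
value of $\bar x$ in some solution.

We claim that $\MORE(S,T)$ and $\CSP(\Gamma_{S,T})$ reduce to each other. Given an
input of $\MORE(S,T)$, assign to each variable $v$ the type $\sigma_v\in D^S$ with
$\sigma_v(a)=s_a(v)$. Replace each constraint $R(v_1,\dots,v_k)$ by
$R_{(\sigma_{v_1},\dots,\sigma_{v_k})}(v_1,\dots,v_k)$, and require the $j$th
variable of $\bar x$ to equal $\rho_j$. A solution of the new instance, evaluated at
$b\in T$, is a solution of $\psi$ with $\bar x=b$. Conversely, if such solutions
$s_b$ exist for all $b\in T\setminus S$, then $v\mapsto(s_b(v))_{b\in T}$ solves the
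new instance.

In the other direction, each constraint over $\Gamma_{S,T}$ prescribes the
restrictions to $S$ of the values of its variables. If two prescriptions conflict,
output a fixed negative input, obtained from a pp-definition of $S$. Otherwise each
constrained variable $v$ has a unique type $\sigma_v$. Replace each $R_\sigma$ by
$R$, and each $v=\rho_j$ by $v=x_j$, where $x_1,\dots,x_r$ are fresh. Setting
$s_a(v):=\sigma_v(a)$ and $s_a(x_j):=a_j$ gives the required solutions. The two
instances are equivalent by the same argument as before. This proves the claim.

Suppose that all critical languages are cyclic. Then all problems $\MORE(S,T)$ are
in $\PT$. Guess $\lambda\in E^n$ and a solution of $\varphi(\lambda,x)$. For each
$i$, guess a nonempty $S_i\in\cl\Gamma$ with $\mu_i(S_i)=\lambda_i$, together with
solutions showing that $S_i\subseteq F_i[\lambda]$. Use $\MORE(S_i,T)$ to check that
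$T\not\subseteq F_i[\lambda]$ whenever $(S_i,T)$ is critical for $\mu_i$. If
$\lambda$ is full, then the guess $S_i=F_i[\lambda]$ passes. Suppose instead that
$\mu_i(F_i[\lambda])\neq\mu_i(S_i)$. As $F_i[\lambda]\in\cl\Gamma$, there is a
minimal $T\in\cl\Gamma$ with $S_i\subseteq T\subseteq F_i[\lambda]$ and
$\mu_i(T)\neq\mu_i(S_i)$. The pair $(S_i,T)$ is critical, so the check fails. Hence
$\EXP(\Gamma,M)\in\NP$.

Now let $(S,T)$ be critical for $\mu$, with $\Gamma_{S,T}$ not cyclic. Then
$\MORE(S,T)$ is $\NP$-hard. Reduce the formulae $\chi_1,\dots,\chi_{2k}$ to inputs
$(\psi_j,\bar x_j)$ on disjoint sets of variables, and add to $\psi_j$ a
pp-definition of $T(\bar x_j)$. The set of values of $\bar x_j$ now belongs to
$\cl\Gamma$, lies between $S$ and $T$, and equals $T$ iff $\chi_j$ is satisfiable.
Its $\mu$-value is therefore $\mu(T)$ if $\chi_j$ is satisfiable, and $\mu(S)$
otherwise. Let $\Sigma$ consist of all $\psi_j$ and the premises
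$L_\mu\bar x_{2j-1}=L_\mu\bar x_{2j}$ for $1\leq j\leq k$. Then $\Sigma$ has an
expansion iff $\chi_{2j-1}$ and $\chi_{2j}$ are equisatisfiable for all $j$.
Wagner's criterion yields $\TP$-hardness. \qed
\end{proof}

We come to the tractable case. Until the end of the proof of
Proposition~\ref{prop:p}, let $g$ be a $p$-ary cyclic polymorphism of $\Gamma^*$. It
preserves the constants and is therefore idempotent. All algebras below are
subalgebras of finite powers of $(D,g)$, or quotients of these. By idempotence,
congruence classes are subalgebras.

An \emph{ideal} of an algebra $A$ is a nonempty set $I\subseteq A$ such that
$g(a_1,\dots,a_p)\in I$ whenever at least one $a_j$ lies in $I$. Every ideal is an
absorbing subalgebra. Two ideals intersect, as one sees by applying $g$ to arguments
from both, and their intersection is an ideal. So $A$ has a least ideal $K(A)$. We
use three elementary facts.
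\begin{description}
\item[(K1)] If a subalgebra $B$ of $A$ meets $K(A)$, then $K(B)\subseteq K(A)$.
Indeed, $B\cap K(A)$ is an ideal of $B$.
\item[(K2)] If $f\colon A\to B$ is a surjective homomorphism, then
$K(B)\subseteq f(K(A))$. Indeed, $f(K(A))$ is an ideal of $B$.
\item[(K3)] Every absorbing subalgebra $B$ of $A$ meets $K(A)$. To see this, give
one variable that occurs in the absorbing term a value in $K(A)$, and give the other
variables values in $B$.
\end{description}

Fix a knowledge base. Let $P_0$ be the set of all solutions $z=(\lambda,s)$ of
$\varphi$ with $\lambda\in E^n$. It is closed under $g$. We write $F_i[z]$ and
$h_i(z)$ for $F_i[\lambda]$ and $h_i(\lambda)$. In the affine case, two fibres that
intersect are equal, so a single world determines the belief. The next lemma is the
general substitute for this property.

\begin{lemma}\label{lem:predict}
Let $C$ be a subalgebra of $P_0$ such that $S:=\bigcap_{z\in C}F_i[z]$ is nonempty.
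Then $h_i(z)=\mu_i(S)$ for all $z\in K(C)$.
\end{lemma}

\begin{proof}
Define the \emph{value} of a list $z^1,\dots,z^q$ of elements of $C$ as
$\mu_i(F_i[z^1]\cap\dots\cap F_i[z^q])$. The formula $\bigwedge_{j}F_i(u^j,\bar x)$
defines a relation $R_q\in\cl\Gamma$. The belief relation $R_q^{\mu_i}$ associates
with the $\lambda$-parts of a list its value. Since $g$ preserves this relation and
is idempotent, applying $g$ entrywise to $p$ lists of length $q$ and value $e$ gives
a list of value $e$.

Cut a list of length $p^{k+1}$ into consecutive blocks of length $p$. Rotating all
blocks by $0,1,\dots,p-1$ positions gives $p$ lists of the same value. Apply $g$ to
them entrywise. By cyclicity, each block $(z^1,\dots,z^p)$ turns into $p$ copies of
$g(z^1,\dots,z^p)$. Consequently, contracting each block to its image under $g$ does
not change the value of the list.

For a list $\ell$ of length $p^k$, let $g_k(\ell)$ be the element left after $k$
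contractions. Let $I$ be the set of all $g_k(\ell)$, where $k\geq0$ and $\ell$
contains every element of $C$. We have shown that $h_i(z)=\mu_i(S)$ for all
$z\in I$. Now let $z=g_k(\ell)\in I$ and $z^2,\dots,z^p\in C$. Append $p^k$ copies
of each of $z^2,\dots,z^p$ to $\ell$, obtaining $\ell'$. Then
$g(z,z^2,\dots,z^p)=g_{k+1}(\ell')\in I$. By cyclicity, $I$ is an ideal, so it
contains $K(C)$. \qed
\end{proof}

Let $r$ be the largest arity in $M$. Let $\Delta_g$ consist of $\Gamma$ and all
relations of arity at most $r+2$ that $g$ preserves. This language is finite and
cyclic, so $\CSP(\Delta_g)\in\PT$. Lemma~\ref{lem:predict} lets us handle one belief
atom at a time.

\begin{lemma}\label{lem:one}
Let $P\subseteq P_0$ be given by additional constraints from $\Delta_g$. For given
$i$ and $e$, one can decide in polynomial time whether $h_i(z)=e$ for some $z\in P$.
\end{lemma}

\begin{proof}
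For each of the constantly many sets $S$ with $\mu_i(S)=e$, consider
$P_S:=\{z\in P\mid S\subseteq F_i[z]\}$. This set has a pp-definition over
$\Delta_g$ of linear size: for each $a\in S$, add a copy of $\varphi$ with the same
$y$ and fresh $x$-variables, and fix its copy of $\bar x_i$ to $a$. So we can test
in polynomial time whether a partial assignment extends to an element of $P_S$.

If $P_S$ is nonempty, we compute an element of $K(P_S)$ as follows. Start with
$Q:=P_S$ and treat the coordinates in turn. At coordinate $j$, compute the
projection $\pr_jQ\subseteq D$, choose $c\in K(\pr_jQ)$, and pass to
$Q':=\{z\in Q\mid z_j=c\}$. By (K2), $Q'$ meets $K(Q)$, so $K(Q')\subseteq K(Q)$ by
(K1). The single tuple $z_S$ that remains at the end thus lies in $K(P_S)$.

Accept iff $h_i(z_S)=e$ for some $S$. This is clearly sound. Conversely, let
$z\in P$ satisfy $h_i(z)=e$, and put $S:=F_i[z]$. Then $z\in P_S$, so the
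intersection of the fibres over $P_S$ is exactly $S$. Lemma~\ref{lem:predict} gives
$h_i(z_S)=\mu_i(S)=e$. \qed
\end{proof}

Two algebraic lemmas take us from one atom to all atoms. The first uses the familiar
device of turning a closed walk into a loop with a cyclic operation (cf.~\cite{bk}).

\begin{lemma}\label{lem:meet}
Let $Q\subseteq C$ be subalgebras of $D^N$ with $\pr_jQ=\pr_jC$ for all $j$. Then
$Q$ meets $K(C)$.
\end{lemma}

\begin{proof}
Let $T_j$ be the set of pairs $(u,v)\in K(C)\times Q$ that agree on the first $j$
coordinates. We show by induction that $T_j\neq\emptyset$. This is clear for $j=0$,
and the case $j=N$ is the lemma.

Assume $T_{j-1}\neq\emptyset$. Call the pairs $(q,q)$ with $q\in Q$ \emph{diagonal}.
Observe:
\begin{quote}
$(*)$ If $g$ is applied to $p$ pairs that are diagonal or in $T_{j-1}$, at least one
of them in $T_{j-1}$, then the result lies in $T_{j-1}$.
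\end{quote}
Put $A:=\pr_jC=\pr_jQ$, and consider the digraph
\[
 G:=\{(u_j,v_j)\mid(u,v)\in T_{j-1}\}\cap\bigl(K(A)\times K(A)\bigr).
\]
Using $(*)$ with a diagonal pair such that $q_j\in K(A)$, we see that
$G\neq\emptyset$. Using $(*)$ with arbitrary diagonal pairs, we see that the first
projection of $G$ is an ideal of $A$. So every vertex of $K(A)$ has an outgoing
edge, and $G$ contains a cycle $c_1\to\dots\to c_t\to c_1$ with $1\leq t\leq|D|<p$.

Put $c_{t+1}=\dots=c_{p+1}:=c_1$. For $1\leq k\leq p$, choose a pair whose $j$th
coordinates are $(c_k,c_{k+1})$. Take it from $T_{j-1}$ if $k\leq t$, and take it
diagonal otherwise. By $(*)$, applying $g$ to these pairs gives a pair in $T_{j-1}$.
Its $j$th coordinates are $g(c_1,\dots,c_p)$ and $g(c_2,\dots,c_p,c_1)$, which are
equal. Hence it lies in $T_j$. \qed
\end{proof}

The second lemma is proved by a descent through absorbing subalgebras and congruence
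classes, in the spirit of Zhuk's reductions~\cite{zhuk} and of the stable
subalgebras in Brady's notes~\cite{brady}.

\begin{lemma}\label{lem:point}
Every subalgebra $P$ of $D^N$ has an element $z$ such that $z\in K(C)$ for every
class $C$ of a congruence of $P$ with $z\in C$.
\end{lemma}

\begin{proof}
By a \emph{class} we mean a class of some congruence of $P$. Call a subalgebra $Q$
of $P$ \emph{good} if it meets $K(C)$ for every class $C$ that it meets. In that
case (K1) gives $K(C\cap Q)\subseteq K(C)$ for these classes. The algebra $P$ is
good. Let $Q$ be a minimal good subalgebra. It suffices to show that $|Q|=1$, so
assume $|Q|>1$.

Suppose that $Q$ has a proper absorbing subalgebra $Q'$. If a class $C$ meets $Q'$,
then $C\cap Q'$ absorbs $C\cap Q$ by the same term. By (K3), it meets
$K(C\cap Q)\subseteq K(C)$. So $Q'$ is good, contrary to minimality.

Hence $Q$ has no proper absorbing subalgebra. Neither do its quotients, since
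preimages of absorbing subalgebras are absorbing. Let $\sigma$ be a maximal proper
congruence of $Q$, and let $Q'$ be one of its blocks. We show that $Q'$ is good,
which is again a contradiction. Let $C$ be a class that meets $Q'$, and let $\alpha$
be the restriction to $Q$ of a congruence of $P$ having $C$ as a class.

If $\alpha\subseteq\sigma$, then $K(C\cap Q)\subseteq C\cap Q\subseteq Q'$, so $Q'$
meets $K(C)$. Otherwise the join of $\alpha$ and $\sigma$ is $Q\times Q$. The image
of $Q$ in $Q/\alpha\times Q/\sigma$ is then connected, and by
Theorem~\ref{thm:absorb} it is the whole product. In particular, $C\cap Q$ maps onto
$Q/\sigma$. As ideals are absorbing, $K(Q/\sigma)=Q/\sigma$. By (K2), $K(C\cap Q)$
meets every block of $\sigma$. Thus $Q'$ meets $K(C)$. \qed
\end{proof}

\begin{proposition}\label{prop:p}
If $\Gamma^*$ is cyclic, then $\EXP(\Gamma,M)\in\PT$.
\end{proposition}

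\begin{proof}
The algorithm maintains a set $P\subseteq P_0$, described by constraints from
$\Delta_g$ on the variables of $\varphi$. For the current $P$, let
\[
 X_i:=\{(\lambda,s)\in P\mid h_i(\lambda)=\lambda_i\}.
\]
This set is closed under $g$, because $g$ preserves the graph $F_i^{\mu_i}$ of
$h_i$.
\begin{enumerate}
\item Set $P:=P_0$.
\item While there are an index $i$ and a variable $v$ of $\varphi$ such that $X_i$
and $P$ have different projections onto $(y_i,\bar x_i,v)$, constrain this tuple of
variables to lie in the projection of $X_i$.
\item Accept iff $P\neq\emptyset$.
\end{enumerate}

Each new constraint has arity at most $r+2$ and is preserved by $g$, so it belongs
to $\Delta_g$. To test whether a tuple lies in the projection of $X_i$, fix
$(y_i,\bar x_i,v)$ to that tuple and apply Lemma~\ref{lem:one}, with $e$ the value
of $y_i$. Each iteration strictly shrinks one of the projections of $P$ under
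consideration. So there are at most $n(n+m)|D|^{r+2}$ iterations, and the running
time is polynomial.

If $\lambda$ is full, then each solution $(\lambda,s)$ of $\varphi$ lies in all
$X_i$ and is never removed. The algorithm then accepts.

Conversely, suppose that the final $P$ is nonempty. Choose $z=(\lambda,s)\in P$ by
Lemma~\ref{lem:point}. We show that $\lambda$ is full. Fix $i$, and let $C$ be the
set of elements of $P$ that agree with $z$ on $(y_i,\bar x_i)$. This is a congruence
class, so $z\in K(C)$. Since the loop has stopped, $C\cap X_i$ and $C$ have the same
projection onto every variable. By Lemma~\ref{lem:meet}, there is an element
$z'\in X_i\cap K(C)$, and it satisfies $h_i(z')=\lambda_i$. All fibres $F_i[w]$ with
$w\in C$ contain $s(\bar x_i)$. By Lemma~\ref{lem:predict}, $h_i$ is therefore
constant on $K(C)$. Hence $h_i(\lambda)=h_i(z')=\lambda_i$. \qed
\end{proof}

\begin{proof}[of Theorems~\ref{thm:main} and~\ref{thm:select}]
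If $\Gamma^*$ is cyclic, apply Proposition~\ref{prop:p}. If it is not, then the
finite language of Lemma~\ref{lem:finite} is not cyclic either, so $\EXP(\Gamma,M)$
is $\NP$-hard by Theorem~\ref{thm:csp} and Lemma~\ref{lem:simulate}. The other
bounds follow from Propositions~\ref{prop:sigma} and~\ref{prop:theta} and the first
paragraph of this section. By Lemma~\ref{lem:finite}, each condition can be decided
by searching through the operations of a known arity for finitely many computable
finite languages. \qed
\end{proof}

For the minimum operator, the criterion can be stated in terms of $\Gamma$ alone.

\begin{proposition}\label{prop:min}
Let $D$ be linearly ordered, and let $M=\{\min\}$. A $p$-ary polymorphism $g$ of
$\Gamma$ preserves $\Gamma^*$ iff for all $\bar a\in D^p$ and $b<g(\bar a)$ there
are an index $i$ and a polymorphism $q$ of $\Gamma$ such that
\[
 q(\bar x,g(\bar x))=x_i\ \text{ for all }\bar x\in D^p,
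 \qquad\text{and}\qquad q(\bar a,b)<a_i.
\]
\end{proposition}

\begin{proof}
Assume the condition. Let $R\in\cl\Gamma$, let $a_j=\min R[\lambda^j]$, and put
$\lambda:=g(\lambda^1,\dots,\lambda^p)$. Then $g(\bar a)\in R[\lambda]$. Suppose
that $R[\lambda]$ contains some $b<g(\bar a)$. Applying $q$ to
$(\lambda^1,a_1),\dots,(\lambda^p,a_p),(\lambda,b)$ gives
$q(\bar a,b)\in R[\lambda^i]$, contrary to the minimality of $a_i$. So $g$ preserves
$R^{\min}$.

Now let the condition fail for $\bar a$ and $b$. Regard $p$-ary operations as tuples
indexed by $D^p$, and let $\pi^j$ be the $j$th projection. Let $R\in\cl\Gamma$ be
the closure of $(\pi^1,a_1),\dots,(\pi^p,a_p),(g,b)$ under all polymorphisms. Then
$R[\pi^i]$ consists of the values $q(\bar a,b)$ of the polymorphisms $q$ that
satisfy $q(\bar x,g(\bar x))=x_i$. Hence $\min R[\pi^i]=a_i$ for all $i$, whereas
$\min R[g]\leq b<g(\bar a)$. So $g$ does not preserve $R^{\min}$. \qed
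\end{proof}

\begin{example}\label{ex:linear}
Let $M=\{\min\}$. If $\min$ and $\max$ are polymorphisms of $\Gamma$, then the
problem is in $\PT$: take $g=\max$ and $q(\bar x,z)=\min(x_i,z)$, where $a_i$ is a
largest entry of $\bar a$. Linear equations over a finite field are also tractable,
whatever the order. The nonempty fibres of an affine relation
$R\subseteq D^n\times D$ are all singletons or all equal to $D$. So $R^{\min}$ is
affine and is preserved by $(x_1+\dots+x_p)/p$.

In contrast, linear equations over $\mathbb Z_4$ give an $\NP$-complete problem for
\emph{every} order of the four values. The language is cyclic, as witnessed by
$x_1+\dots+x_5$. But for $R=\{(y,x)\mid2x=2y\}$, the second projection of $R^{\min}$
is a set $\{c,d\}$ with $d-c$ odd. After an affine change of variables this set is
$\{0,1\}$, on which $u+v+w=1$ expresses 1-in-3 satisfiability. Hardness follows from
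Lemma~\ref{lem:simulate}.
\end{example}

\begin{corollary}
Let $\Gamma$ be a finite Boolean language with equality and constants. Then
$\EXP(\Gamma,\{\min\})$ is in $\PT$ if $\Gamma$ is preserved by $x\oplus y\oplus z$,
or by both $\land$ and $\lor$, or by $x\land(y\lor\neg z)$. Otherwise it is
$\NP$-complete if $\Gamma$ is Horn, dual Horn or bijunctive, and $\SP$-complete in
all remaining cases.
\end{corollary}

\begin{proof}
Example~\ref{ex:linear} covers the first two tractable cases. For the third, apply
Proposition~\ref{prop:min} with $g=x_1\land x_2\land x_3$ and
$q=x_1\land(z\lor\neg(x_2\land x_3))$. In all other cases, Post's lattice shows that
$\cl\Gamma$ contains $x\lor y$, or both $x\rightarrow y$ and $\neg x\lor\neg y$. In
the former case, the belief relation of $(y_1\lor x)\land(y_2\lor x)$ is the graph
of NAND. In the latter, that of $(y_1\rightarrow x)\land(y_2\rightarrow x)$ is the
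graph of $\lor$, which together with $\neg x\lor\neg y$ and the constants defines
negation. Either way, Lemma~\ref{lem:simulate} gives a reduction from circuit
satisfiability. Finally, $\Gamma$ is cyclic iff it is Horn, dual Horn, bijunctive or
affine, so Theorem~\ref{thm:select} gives the remaining claims. \qed
\end{proof}

\begin{example}\label{ex:theta}
The class $\TP$ does occur when there is no selecting operator. Let $D=\{0,1,2,3\}$
and $M=\{\mu\}$, where $\mu(S)=1$ if $S\subseteq\{1,2\}$, and $\mu(S)=0$ otherwise.
Let $\Gamma$ consist of equality, the constants and all subsets of $\{2,3\}^3$. Read
$2$ as false and $3$ as true. In an encoding of $t\rightarrow\chi$, the atom
$L_\mu t$ has the value $1$ iff $\chi$ is unsatisfiable. This gives $\TP$-hardness
as in Proposition~\ref{prop:theta}.

For membership, group the terms that are connected by equalities. A group containing
a belief atom takes a value in $\{0,1\}$, so we reject if it occurs in a ternary
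constraint. The other groups form an instance that does not depend on the beliefs.
Non-adaptive queries to $\NP$ determine its satisfiability and the possible values
of its variables. What remains of the fullness condition is a system of equalities
between belief atoms and constants. So the problem is $\TP$-complete.
\end{example}

\subsection{Brave and Cautious Reasoning}

In Moore's logic, a consistent expansion contains $\psi$ iff $L\psi$ is true in it.
Accordingly, a \emph{query} is a statement $\ell=e$, where $\ell$ is a belief atom
over the variables of $\Sigma$ and $e\in D$. \emph{Brave reasoning} asks whether the
query holds in some stable expansion of $\Sigma$, and \emph{cautious reasoning} asks
whether it holds in all of them.

\begin{theorem}
Let $(\Gamma,M)$ be a fragment. Theorem~\ref{thm:main} holds for brave reasoning,
and so does Theorem~\ref{thm:select} if $M$ contains a selecting operator. The same
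is true for cautious reasoning, with $\coNP$ and $\PP$ in place of $\NP$ and $\SP$.
\end{theorem}

\begin{proof}
The expansions of $\Sigma\cup\{\ell=e\}$ are the expansions of $\Sigma$ in which the
query holds. So brave reasoning reduces to $\EXP(\Gamma,M)$. A cautious query
$\ell=e$ fails iff one of the $|D|-1$ queries $\ell=e'$ with $e'\neq e$ holds
bravely. This gives the upper bounds.

For the lower bounds, choose $e\in E$ and $e'\in D\setminus\{e\}$, and add the
premise $x=e$ for a fresh $x$. Then $L_\iota x=e$ holds bravely iff $\Sigma$ has an
expansion, and $L_\iota x=e'$ holds cautiously iff it has none. \qed
\end{proof}

\section{Counting Complexity}\label{sec:count}

Let $\#\EXP(\Gamma,M)$ be the problem of computing the number of stable expansions
of a knowledge base, and let $\#\CSP(\Delta)$ be the problem of counting the
solutions of an instance of $\CSP(\Delta)$.

A language $\Delta$ is \emph{strongly balanced} if, for every
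$R\subseteq D^a\times D^b\times D^c$ in $\cl\Delta$, the matrix with entries
$|\{w\mid(u,v,w)\in R\}|$ becomes block diagonal with blocks of rank one after
deleting zero rows and columns and permuting the others. Dyer and
Richerby~\cite{dr}, refining Bulatov~\cite{bulcount}, proved the following for
finite $\Delta$. The problem $\#\CSP(\Delta)$ is in $\FP$ if $\Delta$ is strongly
balanced, and $\SharpP$-complete under Turing reductions otherwise. Moreover, strong
balance is decidable.

Only a small part of $\Gamma^*$ matters for counting. Let $\Gamma^\circ$ be the
finite language that consists of $\Gamma$ and all $R^\mu$, where $\mu\in M$ has
arity $r$ and $R\subseteq D^r\times D^r$ lies in $\cl\Gamma$.

\begin{theorem}
Let $\Gamma$ be a finite language on $D$ with equality and constants, and let $M$ be
a finite set of belief operators that contains a selecting operator.
\begin{itemize}
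\item If $\Gamma$ is not cyclic, then $\#\EXP(\Gamma,M)$ is $\SharpCoNP$-complete
under parsimonious reductions.
\item If $\Gamma$ is cyclic and $\Gamma^\circ$ is not strongly balanced, then
$\#\EXP(\Gamma,M)$ is $\SharpP$-complete under Turing reductions.
\item If $\Gamma^\circ$ is strongly balanced, then $\#\EXP(\Gamma,M)$ is in $\FP$.
\end{itemize}
These conditions are decidable from $(\Gamma,M)$.
\end{theorem}

\begin{proof}
We begin with hardness. Counting the assignments to $\bar u$ that satisfy a Boolean
formula $\forall\bar v\,\neg\chi(\bar u,\bar v)$ is $\SharpCoNP$-complete under
parsimonious reductions~\cite{dhk}. By adding auxiliary variables to $\bar v$, we
may take $\chi$ in 3CNF. The reduction in Proposition~\ref{prop:sigma} preserves
this number, which gives the first lower bound. The second follows from
Lemma~\ref{lem:simulate} applied to $\Gamma^\circ$, since $E=D$.

Fullness can be checked in polynomial time with an oracle for $\CSP(\Gamma)$. So the
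problem lies in $\#\mathord{\cdot}\PT^{\NP}=\SharpCoNP$, and it lies in $\SharpP$ if
$\Gamma$ is cyclic.

Now let $\Gamma^\circ$ be strongly balanced. Then $\CSP(\Gamma)\in\PT$. Consider a
relation $R\subseteq D^k\times D^r$ in $\cl\Gamma$. The balance condition for
$R\times D$ shows that any two fibres of $R$ are equal or disjoint. Define
$\theta_R(a,a')$ by $\exists u\,(R(u,a)\land R(u,a'))$. Then $\theta_R[a]$ is the
unique fibre of $R$ that contains $a$, if there is one. Given a pp-definition of
$R$, we can compute $\theta_R$ in polynomial time.

Given a knowledge base, add to $\varphi$ the constraints
$(\theta_{F_i})^{\mu_i}(\bar x_i,y_i)$ for all $i$. For any solution $(\lambda,s)$
of $\varphi$ we have $\theta_{F_i}[s(\bar x_i)]=F_i[\lambda]$. Hence $(\lambda,s)$
satisfies the new constraints iff $\lambda$ is full.

It remains to keep exactly one $s$ for each $\lambda$. Let $\mu\in M$ be selecting.
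Let $R_j\subseteq D^{n+j-1}\times D$ be the projection of the solution set of the
original $\varphi$ onto $(y,x_1,\dots,x_j)$. Add the constraints
$(\theta_{R_j})^\mu(x_j,x_j)$ for $1\leq j\leq m$. For a solution $(\lambda,s)$ of
$\varphi$, they say that
\[
 s(x_j)=\mu\bigl(R_j[\lambda,s(x_1),\dots,s(x_{j-1})]\bigr)\qquad(1\leq j\leq m).
\]
As $\mu$ is selecting, this recursion defines exactly one solution for each
$\lambda$ for which $\varphi(\lambda,x)$ is satisfiable. We have thus reduced
$\#\EXP(\Gamma,M)$ parsimoniously to $\#\CSP(\Gamma^\circ)$, which is in $\FP$. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

Assuming $\PT\neq\NP$, we have determined all tractable fragments of autoepistemic
logic over finite domains that have equality, constants and introspective belief
operators. With a selecting operator, the three levels that Creignou, Meier, Thomas
and Vollmer found in the Boolean case persist on every finite domain, both for
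decision and for counting. Their affine case turns out to be one instance of a
general principle: reasoning is tractable when a cyclic polymorphism of the premises
also preserves the way in which beliefs depend on parameters. The example of
$\mathbb Z_4$ shows that linear premises alone do not guarantee this.

Two questions remain open. First, without a selecting operator we have not
determined the exact complexity of the $\TP$-hard fragments. Both $\TP$-complete and
$\SP$-complete fragments exist, by Example~\ref{ex:theta} and
Theorem~\ref{thm:select}, and we do not know whether there are others. Second, our
lower bounds use equality and constants. They therefore do not subsume the lower
bounds of~\cite{cmtv} for monotone and for disjunctive premises, where equality
cannot be expressed. It would be desirable to have a classification over all finite
domains without these assumptions.

\begin{thebibliography}{99}

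\bibitem{bk} L.~Barto and M.~Kozik. Absorbing subalgebras, cyclic terms, and the
constraint satisfaction problem. \emph{Log. Methods Comput. Sci.} 8(1), 2012.

\bibitem{bfsgd} M.~Blondeel, T.~Flaminio, S.~Schockaert, L.~Godo, and M.~De~Cock. On
the relationship between fuzzy autoepistemic logic and fuzzy modal logics of belief.
\emph{Fuzzy Sets and Systems} 276, 2015.

\bibitem{bcv} S.~Bova, H.~Chen, and M.~Valeriote. Generic expression hardness
results for primitive positive formula comparison. \emph{Inf. Comput.} 222, 2013.

\bibitem{brady} Z.~Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383, 2022.

\bibitem{bulcount} A.~Bulatov. The complexity of the counting constraint
satisfaction problem. \emph{J. ACM} 60(5), 2013.

\bibitem{bulatov} A.~Bulatov. A dichotomy theorem for nonuniform CSPs. In
\emph{Proc. FOCS}, 2017.

\bibitem{bj} A.~Bulatov and P.~Jeavons. Algebraic structures in combinatorial
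problems. Technical Report MATH-AL-4-2001, TU Dresden, 2001.

\bibitem{bjk} A.~Bulatov, P.~Jeavons, and A.~Krokhin. Classifying the complexity of
constraints using finite algebras. \emph{SIAM J. Comput.} 34(3), 2005.

\bibitem{chs} P.~Chapdelaine, M.~Hermann, and I.~Schnoor. Complexity of default
logic on generalized conjunctive queries. In \emph{Proc. LPNMR}, LNCS 4483, 2007.

\bibitem{cmtv} N.~Creignou, A.~Meier, M.~Thomas, and H.~Vollmer. The complexity of
reasoning for fragments of autoepistemic logic. arXiv:1006.0220, 2010. Journal
version in \emph{ACM Trans. Comput. Log.} 13(2), 2012.

\bibitem{cz} N.~Creignou and B.~Zanuttini. A complete classification of the
complexity of propositional abduction. \emph{SIAM J. Comput.} 36(1), 2006.

\bibitem{dhk} A.~Durand, M.~Hermann, and P.~Kolaitis. Subtractive reductions and
complete problems for counting complexity classes. \emph{Theor. Comput. Sci.}
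340(3), 2005.

\bibitem{dr} M.~Dyer and D.~Richerby. An effective dichotomy for the counting
constraint satisfaction problem. \emph{SIAM J. Comput.} 42(3), 2013.

\bibitem{fitting} M.~Fitting. Many-valued non-monotonic modal logics. In \emph{Proc.
LFCS}, LNCS 620, 1992.

\bibitem{geiger} D.~Geiger. Closed systems of functions and predicates.
\emph{Pacific J. Math.} 27(1), 1968.

\bibitem{gottlob} G.~Gottlob. Complexity results for nonmonotonic logics. \emph{J.
Log. Comput.} 2(3), 1992.

\bibitem{hv} L.~Hemaspaandra and H.~Vollmer. The satanic notations: counting classes
beyond \#P and other definitional adventures. \emph{SIGACT News} 26(1), 1995.

\bibitem{jk} P.~Jonsson and A.~Krokhin. Recognizing frozen variables in constraint
satisfaction problems. \emph{Theor. Comput. Sci.} 329, 2004.

\bibitem{moore} R.~C. Moore. Semantical considerations on nonmonotonic logic.
\emph{Artif. Intell.} 25(1), 1985.

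\bibitem{niemela} I.~Niemel\"a. Towards automatic autoepistemic reasoning. In
\emph{Proc. JELIA 1990}, LNCS 478, 1991.

\bibitem{nj} G.~Nordh and P.~Jonsson. An algebraic approach to the complexity of
propositional circumscription. In \emph{Proc. LICS}, 2004.

\bibitem{post} E.~Post. \emph{The Two-Valued Iterative Systems of Mathematical
Logic}. Princeton University Press, 1941.

\bibitem{schaefer} T.~Schaefer. The complexity of satisfiability problems. In
\emph{Proc. STOC}, 1978.

\bibitem{wagner} K.~Wagner. More complicated questions about maxima and minima, and
some closures of NP. \emph{Theor. Comput. Sci.} 51, 1987.

\bibitem{ym} Yu.~Yanov and A.~Muchnik. On the existence of $k$-valued closed classes
without a finite basis. \emph{Dokl. Akad. Nauk SSSR} 127, 1959.

\bibitem{zhuk} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM}
67(5), 2020.

\bibitem{zm} D.~Zhuk and B.~Martin. QCSP monsters and the demise of the Chen
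conjecture. \emph{J. ACM} 69(5), 2022.

\end{thebibliography}
\end{document}
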